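# The Price of Instantaneous Relaying in Gaussian Multi-Way Relay Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask how much rate is lost when the relay of a real Gaussian multi-way relay channel must operate instantaneously. There are no direct links, and each user sends one message and wants one message. If the message exchange is a single cycle, one fixed nonlinear relay mapping achieves the unrestricted capacity region to within a gap that depends only on the numbers of users and antennas. It needs neither feedback nor rate splitting. For every exchange with four or more cycles, there are multi-antenna channels on which the gap is unbounded, for all relay mappings and all adaptive encoders. For a specific network of four user pairs, with downlink signal-to-noise ratio (SNR) $P$, uplink SNR $P^{2/3}$ and one free gain $\lambda\in[2,3]$, the loss in sum capacity stays bounded in $P$ if and only if $\lambda$ is algebraic. For a family with $2d\ge4$ pairs and $P$-dependent gains, the loss has exact order $(\log P)^{1-1/d}$.

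## I. INTRODUCTION

We consider the $K$-user Gaussian multi-way relay channel (MWRC), in which users without direct links communicate through one relay. Every user sends one message and wants one, so the message exchange is a permutation of the users. It is *circular* if this permutation is a single cycle, which is always the case for three users.

An instantaneous relay [2] computes each transmit symbol from the current received symbol alone. It needs no buffer and no block decoder. Matthiesen and Jorswieck [1] derive a Han-Kobayashi (HK) region for the three-user channel with any fixed relay mapping, evaluate it for amplify-and-forward (AF), and ask how much the encoders could gain from feedback. Their work also leaves open how good the best mapping is, and hence what the restriction to instantaneous relaying costs.

Nonlinear mappings are known to improve on AF [2], [3], and AF can be arbitrarily far from the capacity of a relay network [4]. The constant-gap results for the two-way relay channel [5], the clustered MWRC [6] and the Y-channel [7] use relays that process long blocks. Degrees of freedom of multi-antenna MWRCs are studied in [8]–[10]. Our outer bound for circular exchanges uses the genie arguments of this literature, and our three-slot scheme is a form of signal alignment as in [9], [10].

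We show that the cost depends on the cycle structure of the exchange. For a circular exchange, with any numbers of users and antennas and any gains, we find the capacity region to within a constant and achieve it instantaneously. On Gaussian channels with an optimized mapping, the feedback gain asked about in [1] is therefore bounded. For four or more cycles, we construct multi-antenna channels on which every instantaneous relay loses an unbounded number of bits. We are not aware of an earlier result of this kind for Gaussian MWRCs that covers all nonlinear mappings.

The second result rests on additive combinatorics. Sumset converses for interference channels go back to Etkin and Ordentlich [11], where rational gains are harmful. In our example the transcendental gains are harmful. The closest combinatorial phenomenon is the growth of $A+\lambda A$ for transcendental $\lambda$ [13], [14], but those results concern exact sums without noise. We use Tao's entropic Balog-Szemerédi-Gowers argument [15], the multiscale entropy used by Varjú [16], and Hochman's idea that repeated convolution makes a measure locally uniform [17]. Our matching constellations follow [12], [13].

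Notation follows [20], and logarithms are binary. Floors act coordinatewise. Constants in $O(\cdot)$ depend only on the numbers of users and antennas unless stated otherwise.

## II. SYSTEM MODEL

The users are $k\in\mathcal K=[1:K]$, and the relay is node $0$. All nodes are full-duplex and have at most $A$ transmit and $A$ receive antennas. The channel is real and is given by
$$Y_0=\sum_{k\in\mathcal K}\mathbf H_kX_k+Z_0,\qquad Y_k=\mathbf G_kX_0+Z_k .$$
All noise components are independent standard Gaussians. Each transmit antenna has expected average power at most one.

The messages $M_k$ are independent and uniform, with rates $R_k$. Message $M_k$ is wanted by user $q(k)$, where $q$ is a permutation without fixed points, and we put $l=q^{-1}$. At time $t\in[1:n]$, user $k$ sends $x_{kt}(m_k,y_k^{t-1})$. It decodes $M_{l(k)}$ from $(M_k,Y_k^n)$. Achievability refers to vanishing average error probability. We compare three classes of codes.

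1) An *unrestricted* relay sends $x_{0t}(y_0^t)$. The resulting capacity region is $\mathcal C$.
2) An *instantaneous* relay sends $f_t(y_{0t})$, with arbitrary measurable mappings that may vary in time. The users may still adapt.
3) A *plain scheme* uses one mapping $f$ and inputs $X_k=x_k(W_k)$ with independent, finite-valued $W_k$. The users ignore feedback, use i.i.d. random codes, and treat interference as noise. This achieves all $R_k<I(W_k;Y_{q(k)}|W_{q(k)})$, as in [1, Corollary 1].

The *loss* $\Delta\ge0$ is the sum capacity in class 1 minus the sum capacity in class 2.

Our negative results use the following network $\mathcal N$. Fix integers $d\ge2$ and $b\ge1$, and numbers $\lambda_1=1$ and $\lambda_2,\dots,\lambda_d\in[2,d+1]$. Define the $d\times d$ matrix $\mathbf F$ by
$$(\mathbf Fx)_i=x_1+\lambda_ix_2+\mathbb 1\{i\ge3\}\,x_i .$$
Since $\det\mathbf F=\lambda_2-1\ge1$, both $\mathbf F$ and $\mathbf F^{-1}$ have bounded entries.

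There are $K=4d$ single-antenna users. They form two groups of $d$ pairs, and the two users of a pair exchange their messages. The relay has $K$ receive antennas, with
$$Y_{0k}=2^{2b}X_k+Z_{0k}.$$
It has $2d$ transmit antennas. Write $2^{3b}X_0=(u,v)$ with $u,v\in\mathbb R^d$. The noiseless outputs of the two users of pair $i$ are
$$\begin{aligned}&u_i\ \text{ and }\ v_i&&\text{in the first group},\\ &(\mathbf F(u+v))_i\ \text{ and }\ (\mathbf F(u-v))_i&&\text{in the second group}.\end{aligned}$$
Thus the downlink SNR is of order $P=2^{6b}$, and the uplink SNR is $P^{2/3}$.

We often use the following rounding fact. Suppose that $X$ takes values in a set whose points are at least $c$ apart, and that $\mathsf E\|X-X'\|^2\le C$. Then
$$H(X|X')=O(1), \tag{1}$$
with a constant depending on $c$, $C$ and the dimension. Indeed, after rounding both vectors to a fine grid, their difference has bounded second moment and hence bounded entropy.

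## III. MAIN RESULTS & PROOFS

For $S\subseteq\mathcal K$, let $R(S)=\sum_{k\in S}R_k$ and
$$C_{\uparrow}(S)=\tfrac12\log\det\Big(\mathbf I+\sum_{k\in S}\mathbf H_k\mathbf H_k^T\Big),\qquad C_{\downarrow}(S)=\tfrac12\log\det\Big(\mathbf I+\sum_{k\in S}\mathbf G_{q(k)}^T\mathbf G_{q(k)}\Big).$$
Let $\mathcal R$ be the set of nonnegative rate tuples such that
$$R(S)\le\min\{C_\uparrow(S),C_\downarrow(S)\}\quad\text{for all proper subsets }S\subsetneq\mathcal K .$$

*Theorem 1:* Let $q$ be a single cycle. There is a constant $\Gamma=\Gamma(K,A)$ such that, for all channel matrices:

1) if $R\in\mathcal C$, then $((R_k-\Gamma)^+)_k\in\mathcal R$;
2) if $R\in\mathcal R$, then a plain scheme achieves $((R_k-\Gamma)^+)_k$.

*Corollary 1 (Bounded gain of memory and feedback):* For a circular exchange, relay memory, feedback and rate splitting together improve on plain schemes by at most $2\Gamma$ bits per user.

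This follows by combining the two parts. The next results show that it fails for other exchanges.

*Theorem 2:* Consider $\mathcal N$ with four pairs ($d=2$) and a fixed gain $\lambda=\lambda_2\in[2,3]$. Let $b\to\infty$.

1) If $\lambda$ is algebraic, then $\Delta$ is bounded.
2) If $\lambda$ is transcendental, then $\Delta\to\infty$.
3) For almost every $\lambda$, we have $\Delta=\Omega(\log b)=\Omega(\log\log P)$.

*Theorem 3:* Fix $d\ge2$. Consider $\mathcal N$ with $b=r^d$ and $\lambda_i=i+2^{-3r^{i-1}}$ for $2\le i\le d$. As the integer $r$ tends to infinity,
$$\Delta=\Theta(r^{d-1})=\Theta\big((\log P)^{1-1/d}\big).$$

*Corollary 2 (Four or more cycles):* Let $q$ have at least $2d$ cycles, where $d\ge2$. For $b=r^d$ there are channels with exchange $q$, with $A=K$ and with gains $O(2^{3b})$, for which $\Delta=\Omega(b^{1-1/d})$ as $r\to\infty$.

Theorem 1 is proved in Section III-A. Sections III-B to III-D prepare the remaining proofs, which are completed in Section III-E.

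### A. Proof of Theorem 1

*Converse:* Fix $S\subsetneq\mathcal K$. Since $q$ is a cycle, every $k\in S$ has an iterate outside $S$. Running the decoders backwards along the cycle therefore recovers $M_S$ from $(M_{S^c},Y_{q(S)}^n)$ with vanishing error probability. By Fano's inequality,
$$nR(S)\le\sum_t\big[h(Y_{q(S),t})-h(Z_{q(S),t})\big]+o(n)\le n\big(C_\downarrow(S)+\tfrac A2\log A\big)+o(n).$$

Next, put $T=(M_{S^c},Z_1^n,\dots,Z_K^n)$. Then $(T,Y_0^n)$ determines all users' outputs, and $(T,Y_0^{t-1})$ determines $X_{kt}$ for $k\notin S$. Hence
$$nR(S)\le I(M_S;Y_0^n|T)+o(n)\le\sum_t\Big[h\Big(\sum_{k\in S}\mathbf H_kX_{kt}+Z_{0t}\Big)-h(Z_{0t})\Big]+o(n).$$
The time-averaged covariance of $X_S$ is at most $KA\,\mathbf I$. Thus $R(S)\le C_\uparrow(S)+\frac A2\log(KA)$. Part 1 follows for any $\Gamma\ge\frac A2\log(KA)$ by applying both bounds to $\{k\in S:R_k>\Gamma\}$.

*Achievability:* Add unused antennas so that all dimensions equal $A$. Fix $R\in\mathcal R$ and put $N_k=2^{\lfloor R_k\rfloor}$. Number the users so that $N_1$ is smallest; it then divides every $N_k$. We use two elementary facts.

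- *Covering.* By a volume argument, a subset of a ball of radius $t$ in a $D$-dimensional normed space splits into at most $(4t+1)^D$ pieces of diameter at most $1$.
- *Small balls.* If $X$ is uniform on a unit cube and all dimensions are bounded, then
$$\sup_c\Pr\{\|\mathbf HX-c\|_\infty\le1\}=O\big(\det(\mathbf I+\mathbf H\mathbf H^T)^{-1/2}\big). \tag{2}$$
To see this, bound the density of $X$ by a multiple of a standard Gaussian density. Then add independent standard Gaussian noise to $\mathbf HX$, double the radius, and use the maximum of the resulting Gaussian density.

The relay mapping is the composition of the mappings in the next two lemmas.

*Lemma 1 (Uplink):* Let the $W_k$ be independent and uniform on $[0:N_k-1]$. There are inputs $x_k(W_k)\in[0,1)^A$ and integer-valued functions $z_k(Y_0)$ such that $\sum_kz_k=0$ and
$$H(W_k\,|\,z_k\bmod N_k,\ W_{q(k)})=O(1)\quad\text{for all }k.$$

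*Proof: Constellations:* For $\theta_k\in[0,1)^A$, define
$$\Lambda_k=\{(m/N_k,\ m\theta_k+a):m\in\mathbb Z,\ a\in\mathbb Z^A\}.$$
Write $s\in\prod_k\Lambda_k$ as $s_k=(m_k/N_k,x_k)$. Let $B_t$ be the set of such $s$ with
$$\|s\|:=\max\Big\{\|s\|_\infty,\ \Big\|\sum_k\mathbf H_kx_k\Big\|_\infty\Big\}\le t.$$

Draw the $\theta_k$ independently and uniformly, and count the $s\in B_1$ with $s_j=0$. The support $S$ of $(m_k)$ is a proper subset of $\mathcal K$. There are at most $2^K\prod_{k\in S}N_k\le2^{K+C_\uparrow(S)}$ vectors $(m_k)$ with this support. Each $x_k$ equals the fractional part $\{m_k\theta_k\}$ plus an element of $\{-1,0,1\}^A$, and for $k\in S$ these fractional parts are independent and uniform. By (2), the expected count is $O(1)$.

Fix $\theta_k$ for which the count is $O(1)$ for all $j$. By covering,
$$\text{each map }s\mapsto s_j\text{ has fibers of size }O(1)\text{ on }B_4. \tag{3}$$
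User $k$ maps $w$ to the codepoint $(w/N_k,\{w\theta_k\})\in\Lambda_k$ and transmits $\{w\theta_k\}$.

*Labels:* Choose a maximal set $\mathcal D_k$ of codepoints such that no difference of two distinct members equals $s_k$ for some $s\in B_1$. Call $(c,s)\in\mathcal D_k\times B_2$ a *representation* of the point $c+s_k$. By maximality, each codepoint has a representation with $s\in B_1$. Fix one for each codepoint.

Every point has $O(1)$ representations. Indeed, split $B_2$ into $O(1)$ pieces of diameter at most $1$. Two representations of the same point with $s,s'$ in the same piece have the same $c$, and then (3) applies. All represented points lie in $\Lambda_k\cap[-3,3]^{A+1}$, so $|\mathcal D_k\times B_2|=O(N_k)$.

Give $(c,s)$ the integer label
$$\omega_k(c,s)=\pi_k(c)+m_1(s),$$
where the $\pi_k(c)$ are independent and uniform on $[0:N_k-1]$. For a fixed $(c,s)$, the expected number of $(c',s')$ with the same label modulo $N_k$ is $O(1)$. For $c'\ne c$, this holds because each has probability $1/N_k$. For $c'=c$, the integer $m_1(s-s')$ must be a multiple of $N_1$ of modulus at most $4N_1$. This leaves $O(1)$ values of $(s-s')_1$, and (3) applies.

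*Relay operation:* The relay finds a tuple $\hat p$ of codepoints whose noiseless output is nearest to $Y_0$ in the maximum norm. Let $L_k$ be the label of the fixed representation of $\hat p_k$. Put $z_k=L_k-L_{q(k)}$, so that $\sum_kz_k=0$.

*Analysis:* If $p$ was sent, then $e=\hat p-p$ lies in $B_T$ with $T=\lceil1+2\|Z_0\|_\infty\rceil$. Split $B_T$ by the covering fact, and let $e^\circ$ be a fixed representative of the piece containing $e$. Then $e-e^\circ\in B_1$ and
$$H(e^\circ)\le H(T)+K(A+1)\,\mathsf E\log(4T+1)=O(1).$$
If $(c,s)$ is the fixed representation of $\hat p_k$, then $\rho_k=(c,\ s-e+e^\circ)$ represents $p_k+e_k^\circ$. This shift changes all labels by the same amount, so
$$z_k=\omega_k(\rho_k)-\omega_{q(k)}(\rho_{q(k)}).$$
The law of $\rho_k$ does not depend on $\pi_k$. By the collision count and Jensen's inequality, we can fix $\pi_k$ so that $H(\rho_k|\omega_k(\rho_k)\bmod N_k)=O(1)$. Since $(\rho_k,e^\circ)$ determines $W_k$, the entropy in the lemma is at most
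$$H(e^\circ)+H(\rho_{q(k)}|W_{q(k)},e^\circ)+H(\rho_k|\omega_k(\rho_k)\bmod N_k)=O(1).\qquad∎$$

*Lemma 2 (Downlink):* There is a mapping $z\mapsto X_0\in[-1,1]^A$ on $\{z\in\mathbb Z^K:\sum_kz_k=0\}$ such that $H(z_k\bmod N_k\,|\,Y_{q(k)})=O(1)$ for all $k$ and every law of $z$.

*Proof:* Draw new independent uniform vectors $\theta_k\in[0,1)^A$. For $x\in\mathbb R^A$, put
$$y_k(x)=\lfloor\mathbf G_{q(k)}x\rfloor,\qquad\Psi_k(x)=\lfloor N_k\langle\theta_k,y_k(x)\rangle\rfloor\bmod N_k .$$
Write $a\sim a'$ if $a-a'$ lies in a set of size $O(1)$ that does not depend on the arguments. The floors cause only bounded carries, so $\Psi_k(x\pm x')\sim\Psi_k(x)\pm\Psi_k(x')$.

Let $S=\mathcal K\setminus\{j\}$, and let $x,x'$ be independent and uniform on $[0,1)^A$. By (2), the probability that $y_k(x)=y_k(x')$ for all $k$ in a given $S'\subseteq S$ is $O(1/\prod_{k\in S'}N_k)$. If $y_k(x)\ne y_k(x')$, then $\Psi_k(x)=\Psi_k(x')$ has probability at most $2/N_k$ over $\theta_k$. Summing over $S'$, we can fix the $\theta_k$ so that $\Psi_S$ has collision probability $O(1/\prod_{k\in S}N_k)$ for every $j$.

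The image $\Omega$ of the cube under $\Psi_S$ thus has density bounded below in $\prod_{k\in S}\mathbb Z_{N_k}$. A maximal family of disjoint translates of $\Omega$ has $O(1)$ members, and the corresponding translates of $\Omega-\Omega$ cover the group. This is Ruzsa's covering argument [19]. Consequently, any $K-1$ coordinates of $\Psi(x)$ can be prescribed, up to $\sim$, by some $x\in[-1,1]^A$.

Fix $k\ne1$. For $a\in\mathbb Z_{N_k}$, choose $x(a)$ with $\Psi_k\sim a$. For $c\in\mathbb Z_{N_1}$, choose $x'(c)$ with $\Psi_1\sim c$. In both cases, require $\Psi_j\sim0$ for $j\notin\{1,k\}$. Form a bipartite multigraph with one edge for each $(a,c)$, joining
$$a+\Psi_k(x'(c))\in\mathbb Z_{N_k}\quad\text{to}\quad c+\Psi_1(x(a))\in\mathbb Z_{N_1}.$$
Its left degrees are $N_1$ and its right degrees are $N_k$. Replace each right vertex by its $N_k/N_1$ preimages in $\mathbb Z_{N_k}$, copying its edges. The new graph is regular and so has a perfect matching.

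Take $x(a)+x'(c)$ along the matched edges. This gives a permutation $\sigma_k$ of $\mathbb Z_{N_k}$ and, for each $\zeta\in\mathbb Z_{N_k}$, a point $x^{(k)}(\zeta)\in[-2,2]^A$ at which
$$\Psi_k\sim\sigma_k(\zeta),\qquad\Psi_1\sim\zeta\bmod N_1,\qquad\Psi_j\sim0\quad(j\notin\{1,k\}).$$
Put $x=\sum_{k\ne1}x^{(k)}(z_k\bmod N_k)$ and send $X_0=x/(2K)$. Then $\Psi_k(x)\sim\sigma_k(z_k\bmod N_k)$ for $k\ne1$, and $\Psi_1(x)\sim-z_1\bmod N_1$. Finally, $H(y_k(x)|Y_{q(k)})=O(1)$ by (1). ∎

Together, the lemmas give $I(W_k;Y_{q(k)}|W_{q(k)})\ge\log N_k-O(1)$. This proves Theorem 1. ∎

### B. Achievable Rates in $\mathcal N$

*Lemma 3:* Every achievable rate in $\mathcal N$ satisfies $R_k\le2b+1$. An unrestricted relay achieves $R_k=2b-O(1)$ for all $k$ simultaneously.

*Proof:* The upper bound is the cut-set bound on the uplink. For achievability, take $a,a',c,c'\in\mathbb R^d$ and put
$$x_1=a'+\mathbf F^{-1}c,\qquad x_2=a,\qquad x_3=a',\qquad x_4=a-\mathbf F^{-1}c'. \tag{4}$$
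In slot $\tau\in\{1,2,3\}$, send $(u,v)=(x_\tau,x_{\tau+1})$.

Both users of pair $i$ in the first group observe $a_i$ and $a_i'$. The second group observes the coordinates of $y_\tau^\pm=\mathbf F(x_\tau\pm x_{\tau+1})$. Since
$$y_\tau^\pm\mp y_{\tau+1}^\pm=\mathbf F(x_\tau-x_{\tau+2}),$$
both users of its pair $i$ obtain $c_i$ and $c_i'$. Each pair thus has two common Gaussian streams of SNR $\Theta(2^{6b})$ per three slots. The relay decodes all messages and sends each pair the modulo sum of its two messages. ∎

*Lemma 4:* Plain schemes achieve $R_k=2b-O_\lambda(1)$ for all $k$ in Theorem 2 when $\lambda$ is algebraic. They achieve $R_k=2b-O(r^{d-1})$ for all $k$ in Theorem 3.

*Proof:* We pack the three slots into one symbol. Let $\mathbb A$ be a finite commutative ring with $|\mathbb A|\le2^b$ over which $\mathbf F$ is defined and invertible. Each user sends an element of $\mathbb A^2$, using equally spaced points in $[0,1]$.

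The relay detects the nearest points, adds the two estimates of each pair in $\mathbb A^2$, and evaluates (4) over $\mathbb A$. It sends
$$u_i=\iota(x_{1i},x_{2i},x_{3i}),\qquad v_i=\iota(x_{2i},x_{3i},x_{4i}),$$
where $\iota:\mathbb A^3\to[-2^{3b},2^{3b}]$. We choose $\iota$ so that two noiseless outputs of a user are at least a constant apart whenever the corresponding triples of slot outputs over $\mathbb A$ differ.

By (1), each user then learns the sum of its pair's estimates up to $O(1)$ bits. Also by (1), a symbol and its estimate determine each other up to $O(1)$ bits. The rate is therefore $2\log|\mathbb A|-O(1)$. It remains to choose $\mathbb A$ and $\iota$, and we may assume that $b$ is large.

*Algebraic gain:* Here constants may depend on $\lambda$. Choose an integer $a\ge1$ such that $\theta=a\lambda$ is an algebraic integer, of degree $D$. Let $p$ be a prime that divides neither $a$ nor the norm of $\theta-a$. Then $\mathbf F$ is invertible over $\mathbb A=\mathbb Z[\theta]/(p)$. Lift elements of $\mathbb A$ to coefficients in $[0:p-1]$ in the basis $1,\dots,\theta^{D-1}$, and put
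$$\iota(x_1,x_2,x_3)=B^{3(D-1)}(x_1+Bx_2+B^2x_3),\qquad B=Cp .$$
Every noiseless output has the form $a^{-1}B^{3(D-1)}(y_1+By_2+B^2y_3)$, where $y_\tau\in\mathbb Z[\theta]$ reduces to $a$ times the output of slot $\tau$. For a large integer constant $C$, the coefficients of $y_\tau$ have modulus less than $B/2$.

Different triples thus give different elements $y_1+By_2+B^2y_3$. Their difference has nonzero integer norm and conjugates $O(B^3)$, so its modulus is $\Omega(B^{-3(D-1)})$. This is the required separation. Since $|\iota|=O(p^{3D})$, Bertrand's postulate allows $\log|\mathbb A|=D\log p=b-O(1)$.

*Gains of Theorem 3:* Put $J=r^{d-1}$, $p=2^{r-C}$ and $\mathbb A=\mathbb Z_p[T]/(T^J)$. Read $\lambda_i$ as $i+T^{r^{i-2}}$ for $i\ge2$. Then $\det\mathbf F=1+T$ is a unit. If $x_{\tau j}\in[0:p-1]$ are the coefficients of $x_\tau$, put
$$\iota(x_1,x_2,x_3)=\sum_{j=0}^{J-1}\sum_{\tau=1}^3x_{\tau j}\,2^{3b-r(3j+\tau)}.$$
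Multiplication by $T$ corresponds to multiplication by $2^{-3r}$. Every noiseless output therefore has the same form, with further terms for $j\ge J$. For a large integer constant $C$, its coefficients are integers of modulus at most $2^r/8$.

The terms with $j\ge J$ total at most $1/4$ in modulus. The others form an integer whose balanced base-$2^r$ digits, reduced modulo $p$, give the slot outputs. The separation is thus at least $1/2$, and $\log|\mathbb A|=J(r-C)=b-O(r^{d-1})$. ∎

### C. A Lemma on Sums of Dilates

A *chain of length $m$* for a real number $\varepsilon$ is a sequence $c_0=1,c_1,\dots,c_m=\varepsilon$. Each new term must be the sum or difference of two earlier terms, possibly equal, or $\lambda_i$ times an earlier term. Chains for $\varepsilon$ and $\varepsilon'$ combine into a chain for $\varepsilon\varepsilon'$, and the lengths add. Define
$$\kappa=\sup_{0\le s\le3b}\ \inf\Big\{1+m+s-\log\frac1{|\varepsilon|}\ :\ 2^{-s}\le|\varepsilon|\le1,\ \varepsilon\text{ has a chain of length }m\Big\}.$$

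The next lemma says that, when $\kappa$ is small, a variable of entropy about $b$ whose sums with all these dilates are small has almost all its entropy in its lowest $b$ bits.

*Lemma 5:* Let $U,V$ be independent integer random variables of finite entropy. Put
$$\gamma=1+\sum_{i=1}^d\big[2H(U+\lfloor\lambda_iV\rfloor)-H(U)-H(V)\big].$$
Then, for $0<\eta<1/4$,
$$H(\lfloor V/2^b\rfloor)\le(H(V)-b)^++H(\lfloor V/2^{3b}\rfloor)+12\eta b+O_\eta(\gamma\kappa).$$

*Proof: Entropy at a scale:* Let $\Upsilon$ be uniform on $[0,1)$ and let $B$ be a fair bit, both independent of everything else. As in [16, Section 2.2], for real $X$ with $H(\lfloor X\rfloor)<\infty$ put
$$H_\sigma(X)=h(X+2^\sigma\Upsilon)-\sigma=\int_0^1H(\lfloor2^{-\sigma}X+t\rfloor)\,dt .$$
The equality follows by writing out the density of $X+2^\sigma\Upsilon$. Thus $H_\sigma(X)$ is within one bit of $H(\lfloor X/2^\sigma\rfloor)$. It changes by $O(1)$ if $\sigma$ changes by at most $1$, or if $X$ is perturbed by $O(2^\sigma)$. Define
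$$a_\sigma(X)=H_\sigma(X)-H_{\sigma+1}(X)=H\big(B\,\big|\,X+2^\sigma(\Upsilon+B)\big)\in[0,1].$$
Then
$$a_\sigma(\varepsilon X)=a_{\sigma+\log(1/|\varepsilon|)}(X),\qquad\int_{\sigma_1}^{\sigma_2}a_\sigma(X)\,d\sigma=H_{\sigma_1}(X)-H_{\sigma_2}(X)+O(1).$$

Adding an independent variable cannot decrease $H_\sigma$ or, by data processing, $a_\sigma$. For $X$ independent of $V$, put $\delta(X)=H_0(V+X)-H_0(V)$. Since $a_\sigma(V+X)\ge\max\{a_\sigma(V),a_\sigma(X)\}$, we obtain
$$\int_0^{3b}\big(a_\sigma(X)-a_\sigma(V)\big)^+d\sigma\le\delta(X)+O(1). \tag{5}$$

*Bounds on $\delta$:* For independent integer variables of finite entropy, both $H(X-Y)$ and $H(X+Y+Z)$ are at most
$$H(X+Z)+H(Y+Z)-H(Z).$$
These are the entropic Ruzsa triangle inequality [15] and the Kaimanovich-Vershik-Madiman inequality [18].

Let $V',V_1,V_2,\dots$ be independent copies of $V$. The map $y\mapsto\lfloor\lambda_iy\rfloor$ is injective on $\mathbb Z$. Hence $H(U+\lfloor\lambda_iV\rfloor)$ exceeds each of $H(U)$ and $H(V)$ by an amount in $[0,\gamma]$. Taking $Z=U$ above gives $\delta(-\lambda_iV_1)=O(\gamma)$ and $\delta(V_1)=O(\gamma)$. Taking $Z=V$ then gives, for any signs,
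$$\delta(\pm V_1\pm\dots\pm V_\ell)=O(\ell\gamma). \tag{6}$$

We claim that, if $\varepsilon$ has a chain of length $m$,
$$\delta(\varepsilon V')=O((m+1)\gamma). \tag{7}$$
For each term $c_j$ of the chain, reveal two observations $c_jV'+\tilde V$, each with a fresh independent copy $\tilde V$ of $V+\Upsilon$. An observation for $c_0$ gives at most $\delta(V')$ bits about $V'$.

From any later observation, subtract the matching combination of distinct earlier observations. This cancels $V'$ and leaves $\tilde V-\tilde V_1\mp\tilde V_2$ or $\tilde V-\lambda_i\tilde V_1$. Its differential entropy is at most $h(\tilde V)+O(\gamma)$, so the observation gives $O(\gamma)$ new bits about $V'$. Since $\delta(\varepsilon V')=I(V';\varepsilon V'+\tilde V)$, the chain rule proves (7).

*Repeated convolution:* We next show that there are integers $s_0,\ell\ge1$, depending only on $\eta$, such that
$$a_\sigma(V)\ge\eta\ \Longrightarrow\ a_{\sigma+s}(V_1+\dots+V_\ell)\ge1-\eta\quad\text{for all }s\in[s_0,s_0+1]. \tag{8}$$
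This step holds for real $V$, so we may scale to $\sigma=0$. If the two conditional laws of an observation of a fair bit have total variation distance $\tau$, then the conditional entropy of the bit lies between $1-\tau$ and $h_2((1-\tau)/2)$. Here $h_2$ is the binary entropy function.

Let $\rho=h_2^{-1}(\eta)\in(0,1/2)$. By maximal coupling, there are coupled copies $(X,\Upsilon)$ and $(X',\Upsilon')$ of $(V,\Upsilon)$ such that $X+\Upsilon=X'+\Upsilon'+1$ with probability at least $2\rho$. On this event $\Upsilon'\le X-X'\le2$. Hence $\Pr\{\rho\le X-X'\le2\}\ge\rho$.

Swap $X$ and $X'$ with probability $1/2$, and then replace $X'$ by $X$ whenever $|X-X'|>2$. Both marginals are unchanged. The difference is now symmetric, has modulus at most $2$, and has variance at least $\rho^3$.

Build two sums $\Sigma,\Sigma'$ of $\ell$ terms. Use independent copies of this coupling until the difference of the partial sums reaches $2^s$, and use identical increments afterwards. Both sums have the law of $V_1+\dots+V_\ell$. For $M\ge2^s$, optional stopping shows that the untruncated difference walk leaves $(-M,2^s)$ after mean time at most $(M+2)^2/\rho^3$. It leaves at the lower end with probability at most $(2^s+2)/M$.

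Choose $s_0$ with $2^{1-s_0}\le\eta/2$. Then choose $M$, and then $\ell$, so large that $2^s\le\Sigma-\Sigma'\le2^s+2$ with probability at least $1-\eta/2$. The laws of $\Sigma+2^s\Upsilon$ and $\Sigma'+2^s(\Upsilon+1)$ are now within total variation distance $\eta/2+2^{1-s}\le\eta$. This proves (8).

*Location of the active scales:* Let $|\cdot|$ denote Lebesgue measure, and put
$$\Phi=\{\sigma\in[0,3b]:a_\sigma(V)\ge\eta\},\qquad\Phi'=\{\sigma\in[0,3b]:a_\sigma(V)\ge1-2\eta\}\subseteq\Phi .$$
By (5), (6) and (8), we have $|(\Phi+s)\setminus\Phi'|=O_\eta(\gamma)$ for $s\in[s_0,s_0+1]$. Since $|\Phi+s|=|\Phi|$, it follows that
$$|\Phi\setminus\Phi'|=O_\eta(\gamma),\qquad|(\Phi+s)\,\triangle\,\Phi|=O_\eta(\gamma). \tag{9}$$
Comparing the shifts $s_0$ and $s_0+s$ extends the second bound to $s\in[0,1]$.

For $s\ge0$, define
$$\chi(s)=|\{\sigma\ge0:\sigma\notin\Phi,\ \sigma+s\in\Phi\}|.$$
This function is subadditive, so $\chi(s)=O_\eta(\gamma(1+s))$.

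Suppose that $s=\log(1/|\varepsilon|)\ge0$, where $\varepsilon$ has a chain of length $m$. If $\sigma\ge0$, $\sigma\notin\Phi$ and $\sigma+s\in\Phi'$, then $a_\sigma(\varepsilon V')-a_\sigma(V)\ge1/4$. Hence (5), (7) and (9) give $\chi(s)=O_\eta(\gamma(m+1))$. By subadditivity and the definition of $\kappa$, we conclude that $\chi=O_\eta(\gamma\kappa)$ on $[0,3b]$.

Let $w$ be the measure of the part of $\Phi$ above $|\Phi|$. The set $[0,|\Phi|]\setminus\Phi$ has the same measure. By Fubini's theorem,
$$w^2\le\int_0^{3b}\chi(s)\,ds=O_\eta(b\gamma\kappa),\qquad\text{so}\qquad w\le3\eta b+O_\eta(\gamma\kappa).$$
Also $(1-2\eta)|\Phi'|\le H(V)+O(1)$, and so $|\Phi|\le H(V)+6\eta b+O_\eta(\gamma)$. Finally,
$$H_b(V)-H_{3b}(V)\le3\eta b+|\Phi\cap[b,3b]|+O(1)\le3\eta b+w+(|\Phi|-b)^++O(1).$$
Inserting the two bounds proves the lemma. ∎

### D. The Converse for Instantaneous Relays

*Proposition 1:* In $\mathcal N$, we have $\Delta\ge cb/\kappa-C$, where $c,C>0$ depend only on $d$.

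A *test law* is a joint law, of finite entropy, of integers $D_1,\dots,D_K$ and a vector $\xi=(u,v)\in\mathbb Z^{2d}$. Let $S_k$ be the floor of user $k$'s noiseless output, computed from $\xi$. The *defect* of the law is
$$\begin{aligned}g={}&1+\Big[\sum_kH(D_k)-H(D_1,\dots,D_K)\Big]+H(\lfloor\xi/2^{3b}\rfloor)\\&+\sum_k\Big[2b+H(\lfloor D_{l(k)}/2^{2b}\rfloor)-I(D_{l(k)};S_k|D_k)\Big].\end{aligned}$$
Each bracket is nonnegative. The average defect of the conditional laws given a variable $Q$ is the same expression, with all terms conditioned on $Q$.

*Lemma 6:* There is a test law with $g=O(\Delta+1)$.

*Proof:* Put $g_0=\Delta+1$. By Lemma 3, an instantaneous relay achieves rates $R_k\ge2b-O(g_0)$ for all $k$. Take a sufficiently long code. Let $T$ be uniform on $[1:n]$, and let $Q$ consist of $T$ and all channel outputs before time $T$. Symbols without a time index refer to time $T$.

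The likelihood of the outputs is a product of factors that each involve at most one message. This holds because the uplinks are orthogonal and the downlink depends only on $Y_0$. Hence the triples $(M_k,X_k,Y_{0k})$ are independent given $Q$.

The messages are likewise independent given all outputs $\mathbf Y$ of the block. Thus $H(M_k|\mathbf Y)=H(M_k|\mathbf Y,M_{q(k)})=o(n)$. With $h_0=\frac12\log2\pi e$, the chain rule gives
$$h(Y_{0k}|Q)-h_0=\tfrac1nI(M_k;\mathbf Y)\ge2b-O(g_0).$$
The power constraint gives $h(Y_{0k})-h_0\le2b+1$. Therefore
$$I(Y_k;Q|X_k,T)\le I(Y_0;Q|X_k)\le\sum_{j\ne k}\big[h(Y_{0j})-h(Y_{0j}|Q)\big]=O(g_0).$$
The first inequality uses that the relay is instantaneous. By Fano's inequality,
$$R_{l(k)}-o(1)\le h(Y_k|X_k,T)-h(Y_k|X_k,X_{l(k)},Q)\le I(X_{l(k)};Y_k|X_k,Q)+O(g_0).$$

Put $D_k=\lfloor2^{2b}X_k\rfloor$ and $\xi=\lfloor2^{3b}X_0\rfloor$. Replacing $Y_k$ by $S_k$ in the last mutual information costs at most $h(Y_k-S_k)-h_0=O(1)$. Replacing the two inputs by $D_k,D_{l(k)}$ costs at most
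$$I(X_k,X_{l(k)};Y_{0k},Y_{0l(k)}\,|\,D_k,D_{l(k)},Q)=O(1).$$
Hence
$$I(D_{l(k)};S_k|D_k,Q)\ge2b-O(g_0). \tag{10}$$
The $D_k$ are independent given $Q$, and the power constraints bound $H(\lfloor X_0\rfloor)$ and $H(\lfloor X_k\rfloor)$. The average defect given $Q$ is thus $O(g_0)$. Choose a suitable value of $Q$. ∎

For a test law, we use $\lesssim$ and $\approx$ for relations that hold up to an additive $O(g)$. The entropy of a real vector means the entropy of its floor. A *view* is a triple $(\alpha,\beta,\mathcal G)$ of one of the following kinds:

- $(u,v)$ or $(v,u)$, together with the first group;
- $(u+v,u-v)$, together with the second group.

We write $D_{\mathcal G}=(D_k)_{k\in\mathcal G}$.

*Lemma 7:* For every test law, every view, and every row $\varphi$ of $\mathbf I$ or $\mathbf F$,
$$H(\alpha)\approx H(\beta)\approx3db,\quad H(\alpha,\beta)\gtrsim4db,\quad I(\alpha;\beta|D_{\mathcal G})\lesssim0,\quad H(\varphi\alpha|\beta)\lesssim b .$$

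*Proof:* Every linear form in $\xi$ with bounded coefficients has entropy $\lesssim3b$. Put $E_k=(D_k,D_{l(k)})$. The definition of $g$ gives $I(\xi;E_k)\gtrsim2b$ and $H(S_k|E_k)\lesssim H(S_k)-2b\lesssim b$.

One half of the outputs of $\mathcal G$ determines $\alpha$ up to $O(1)$ possibilities, and the other half does the same for $\beta$. Let $\mathcal G'$ be the other group. Near independence of the $D_k$ gives
$$\begin{aligned}2db&\lesssim\sum_{\text{pairs of }\mathcal G'}I(\xi;E_k)\lesssim I(\xi;D_{\mathcal G'}|D_{\mathcal G})\le H(\alpha,\beta|D_{\mathcal G})\\&\le H(\alpha|D_{\mathcal G})+H(\beta|D_{\mathcal G})\lesssim\sum_{k\in\mathcal G}H(S_k|E_k)\lesssim\sum_{k\in\mathcal G}(H(S_k)-2b)\lesssim2db .\end{aligned}$$
All these relations are therefore tight up to $O(g)$. This proves the third claim. Applied to both groups, it also gives $H(S_k)\approx3b$ and $I(\xi;E_k)\approx2b$ for all $k$. Consequently
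$$H(S_k,S_{l(k)})\le I(\xi;E_k)+H(S_k|E_k)+H(S_{l(k)}|E_k)\lesssim4b. \tag{11}$$

Summing $I(\xi;E_k)$ over all $2d$ pairs gives $H(\xi)\gtrsim4db$, which is the second claim. Together with (11), this shows that the $d$ output pairs of a group have total correlation $O(g)$. The same then holds for one output from each pair, and the first claim follows.

Finally, the outputs of one pair determine $(\varphi\alpha,\varphi\beta)$ up to a bounded error. So $H(\varphi\alpha,\varphi\beta)\lesssim4b$ by (11). The $d$ rows of the matrix containing $\varphi$, applied to $\beta$, have joint entropy $\approx3db$, and each has entropy $\lesssim3b$. Hence $H(\varphi\beta)\approx3b$, and the last claim follows. ∎

*Proof of Proposition 1:* Take the test law of Lemma 6 and fix a view. Put
$$x=\alpha_1,\qquad y=\alpha_2,\qquad\Theta=(\beta,\alpha_3,\dots,\alpha_d).$$
Lemma 7 gives, for all $i$,
$$H(x|\Theta),\ H(y|\Theta),\ H(x+\lfloor\lambda_iy\rfloor\,|\,\Theta)\lesssim b,\qquad H(x,y|\Theta)\gtrsim2b. \tag{12}$$

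*Passing to independent variables:* Given $\Omega=(\Theta,x,y)$, let $U$ and $V$ be independent. Give $U$ the law of $x$ given $(y,\Theta)$, and give $V$ the law of $y$ given $(x,\Theta)$. By (12), $H(U|\Omega)\gtrsim b$ and $H(V|\Omega)\gtrsim b$. We claim that
$$H(U+\phi(V)\,|\,\Omega)\lesssim b\quad\text{for each }\phi(\cdot)=\lfloor\lambda_i\,\cdot\,\rfloor. \tag{13}$$
The argument is that of [15, Theorem 3.1]. All entropies in it are conditioned on $\Theta$.

Let $y'$ be a conditionally independent copy of $y$ given $(x,U,\Theta)$. Consider the tuples $(x,U,y)$ and $(x+\phi(y'),U+\phi(y'),y)$. Each has entropy $\lesssim3b$ and determines $(x-U,y)$. Together they determine $(x,U,y,y')$, whose entropy is $2H(x,U,y)-H(x,U)\gtrsim4b$. Submodularity gives $H(x-U,y)\lesssim2b$.

Now consider $(U,V,y)$ and $(x-U,x+\phi(V),y)$. Each has entropy $\lesssim3b$ and determines $(U+\phi(V),y)$. Together they determine $(x,y,U,V)$, whose entropy is $\gtrsim4b$. Thus $H(U+\phi(V),y)\lesssim2b$. Since $H(y)\gtrsim b$, this proves (13).

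*Applying Lemma 5:* Apply the lemma to $U,V$ for each value $\omega$ of $\Omega$. By (13), the mean of $\gamma$ is $O(g)$. The mean of $H(\lfloor V/2^{3b}\rfloor)$ is $O(g)$ by the definition of $g$. We also need
$$\mathsf E\big(H(V|\Omega=\omega)-b\big)^+=O(g). \tag{14}$$

Let $J$ indicate that $H(V|\Omega=\omega)>b$. It is a function of $(x,\Theta)$, and we may assume $\Pr\{J=1\}>0$. Conditioning on one bit increases the average defect by at most $O(1)$. So the test law conditioned on $J=1$ has a defect $g_1$ with $\Pr\{J=1\}\,g_1=O(g)$.

This conditioning does not change the law of $y$ given $(x,\Theta)$. Lemma 7, applied to the conditioned law, gives $H(y|x,\Theta,J=1)-b\le O(g_1)$. Multiplying by $\Pr\{J=1\}$ proves (14).

Write $[X]=\lfloor X/2^b\rfloor$. Averaging Lemma 5 now gives
$$H([y]\,|\,x,\Theta)=O(\epsilon),\qquad\epsilon:=\eta b+C_\eta\,g\kappa ,$$
with $C_\eta\ge1$. From here on, the constants in $O(\epsilon)$ do not depend on $\eta$.

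*The high-order bits:* Let $\varphi$ be a row of $\mathbf F$. Given $(x,\Theta)$, the integer $\lfloor\varphi\alpha\rfloor$ determines $y$, and $[y]$ determines $[\varphi\alpha]$ up to $O(1)$ possibilities. Hence
$$H(\varphi\alpha\,|\,[\varphi\alpha],\beta)\ge H(y|x,\Theta)-H([\varphi\alpha]\,|\,x,\Theta)\ge b-O(\epsilon).$$
Since $H(\varphi\alpha|\beta)\lesssim b$, we get $H([\varphi\alpha]\,|\,\beta)=O(\epsilon)$. As $\mathbf F^{-1}$ is bounded, $H([\alpha]\,|\,\beta)=O(\epsilon)$. By Lemma 7,
$$H([\alpha]\,|\,D_{\mathcal G})\le H([\alpha]\,|\,\beta)+I(\alpha;\beta|D_{\mathcal G})=O(\epsilon).$$

Let $\mathcal G_1,\mathcal G_2$ be the two groups. The first two views give $H([u+v]\,|\,D_{\mathcal G_1})=O(\epsilon)$, and the third gives $H([u+v]\,|\,D_{\mathcal G_2})=O(\epsilon)$. Therefore
$$H([u+v])\le H([u+v]\,|\,D_{\mathcal G_1})+H([u+v]\,|\,D_{\mathcal G_2})+I(D_{\mathcal G_1};D_{\mathcal G_2})=O(\epsilon).$$
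On the other hand, $H([u+v])\ge H(u+v)-db\gtrsim2db$. Thus $2db=O(\eta b+C_\eta g\kappa)$. For $\eta$ small enough in terms of $d$, this gives $g=\Omega(b/\kappa)$. Since $g=O(\Delta+1)$, the proposition follows. ∎

### E. Proofs of Theorems 2 and 3 and Corollary 2

*Proof of Theorem 2:* Part 1 follows from Lemmas 3 and 4.

Let $\lambda$ be transcendental and let $m$ be large. The $(m+1)^m$ polynomials of degree less than $m$ with coefficients in $[0:m]$ take distinct values at $\lambda$, all in $[0,m3^m]$. Subtracting two with closest values gives a nonzero integer polynomial $p$, with coefficients of modulus at most $m$, such that
$$L:=\log\frac1{|p(\lambda)|}\ge\tfrac12m\log m .$$
We may take its leading coefficient to be positive. Listing $1,\dots,m$ and then using Horner's rule gives a chain of length at most $3m$ for $p(\lambda)$. Using powers of $p(\lambda)$ in the definition of $\kappa$, we obtain
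$$\kappa\le1+L+3m\cdot\frac{3b}L\le1+L+\frac{18b}{\log m}. \tag{15}$$
For fixed $m$, Proposition 1 gives $\liminf_{b\to\infty}\Delta\ge\frac c{18}\log m-C$. Since $m$ is arbitrary, part 2 follows.

If $L>m^3$, then $\lambda$ is within $2^{-m^2}$ of a complex root of one of at most $(2m+1)^m$ polynomials. Such $\lambda$ have measure at most $2m(2m+1)^m2^{-m^2}$, which is summable in $m$. By the Borel-Cantelli lemma, almost every $\lambda$ has $L\le m^3$ for all large $m$. Taking $m=\lfloor b^{1/4}\rfloor$ in (15) gives $\kappa=O(b/\log b)$. This proves part 3. ∎

*Proof of Theorem 3:* Lemmas 3 and 4 give $\Delta=O(r^{d-1})$. For $2\le i\le d$, the number $\lambda_i-i=2^{-3r^{i-1}}$ has a chain of length $O(1)$. Every $s\in[0,3r^d]$ can be written as
$$s=s'+\sum_{i=2}^d3n_ir^{i-1},\qquad n_i\in[0:r],\quad0\le s'<3r.$$
Hence $\kappa=O(r)$, and Proposition 1 gives $\Delta=\Omega(r^{d-1})$. ∎

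*Proof of Corollary 2:* Select $2d$ cycles and give all other users zero gains. Give each selected user its own uplink of gain $2^{2b}$. In a selected cycle $k_0\to k_1\to\dots\to k_m\to k_0$, let $k_0$ and $k_1$ receive the downlink outputs of one pair of the network in Theorem 3. For $2\le j\le m$, add a relay antenna that is heard with gain $2^{2b}$ by $k_j$ and, on a separate antenna, by $k_1$.

An unrestricted relay sends $M_{k_{j-1}}\oplus M_{k_j}$ on the added antenna $j$, and $M_{k_0}\oplus M_{k_m}$ on the streams of the pair. All selected users achieve $2b-O(1)$, and none can exceed $2b+1$.

For an instantaneous relay, the proof of (10) applies unchanged, with $S_k$ denoting the whole rounded output of user $k$. For $j\ge2$ we have $H(S_{k_j})\le2b+O(1)$, so (10) gives
$$H(S_{k_j}|D_{k_{j-1}},D_{k_j},Q)=O(\Delta+1).$$
Append $D_{k_1},\dots,D_{k_{m-1}}$ from every selected cycle to $Q$, and call the result $Q'$. Conditioning on further independent inputs does not decrease the mutual informations in (10). By the last display, deleting the added outputs of $k_1$ then costs $O(\Delta+1)$. Thus, if $S'_{k_1}$ is its remaining output, both
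$$I(D_{k_m};S_{k_0}|D_{k_0},Q')\quad\text{and}\quad I(D_{k_0};S'_{k_1}|D_{k_m},Q')$$
are at least $2b-O(\Delta+1)$.

For some value of $Q'$, the pairs $(D_{k_0},D_{k_m})$ and the vector $\xi$ of the original $2d$ antennas form a test law of defect $O(\Delta+1)$. The proof of Proposition 1 shows that every test law has defect $\Omega(b/\kappa)=\Omega(r^{d-1})$. ∎

## IV. THE 3-WAY RELAY CHANNEL WITH AF RELAYING

AF cannot replace the mapping of Theorem 1, even for three single-antenna users. Take the exchange $1\to2\to3\to1$, uplink gains $(2^b,4^b,0)$ and downlink gains $(0,2^b,4^b)$. Then $(b,b,0)\in\mathcal R$, so a plain scheme achieves $2R_1+R_2\ge3b-O(1)$.

Now let $X_0=\alpha Y_0$, with arbitrary adaptive encoders. Let $P_0\le5\cdot16^b$ be the average power of $Y_0$, so that $\alpha^2P_0\le1$. The uplink converse in Section III-A gives $R_1+R_2\le\frac12\log P_0$. User 2 knows its own input, which gives
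$$R_1\le\tfrac12\log\big(1+\alpha^24^b(4^b+1)\big).$$
Adding the two bounds yields $2R_1+R_2\le2b+2$. Thus AF has an unbounded gap on these channels, even with HK coding and feedback, and a change of the relay mapping removes all but a constant of it.

## V. DISCUSSION

For Gaussian channels with the circular message exchange of [1], the choice of relay mapping is the only ingredient that can matter by more than a constant number of bits. We have not optimized $\Gamma(K,A)$, and our mapping is obtained by random selection and may be expensive to evaluate. At moderate SNR, HK coding and feedback may well remain useful.

With four or more cycles, relay memory can be worth an unbounded number of bits. A relay with memory can divide its signal into time slots, and this division is compatible with every channel gain. An instantaneous relay has to divide a single real symbol, and Lemma 5 limits how compatible such a division can be with several gains at once.

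Our negative examples have a multi-antenna relay, a structured downlink, and unequal uplink and downlink SNRs. We make no claim for generic or reciprocal channel matrices. Two further questions remain open: whether the gap is bounded for exchanges with two or three cycles, and whether the loss can grow linearly in $\log P$.
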